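\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\cH}{\mathcal H}

\title{\bf From internal to pointwise control of the beam equation:\\ the exact space of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least-norm null controls of a hinged--sliding Bernoulli--Euler beam, acting in an arbitrary time $T>0$ on an interval that shrinks to a point $\xi$. We determine all the finite energy data for which the controlled trajectories converge, and we show that the convergence is strong in the energy space. Unless the interval is centred at a node of an eigenfunction, these are exactly the data that a point force, possibly a distribution in time, can bring to rest along a finite energy trajectory. For irrational $\xi$ this space is strictly larger than the space of data controllable by $L^2$ point forces, and for badly approximable $\xi$ it is the whole energy space. If the interval is centred at a node, all the trajectories converge, and the limit control consists of a force and a couple. For regular data, and points that are not nodes, we also obtain rates of convergence.
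\end{abstract}

{\small\noindent{\bf Keywords}: Beam equation, Shrinking control region, Pointwise control, Diophantine approximation.\\
{\bf AMS Subject Classifications}: 93B05, 93B07, 74K10, 11J70.}

\section{Introduction}
We study a vibrating beam whose control region collapses to a point. The displacement $\psi$ satisfies
\begin{gather}
\psi_{tt}+\psi_{xxxx}=g(x,t),\qquad 0<x<1,\quad 0<t<T,\label{p1}\\
\psi(0,t)=\psi_{xx}(0,t)=\psi_x(1,t)=\psi_{xxx}(1,t)=0,\label{p2}\\
\psi(\cdot,0)=y^0,\qquad \psi_t(\cdot,0)=y^1.\label{p3}
\end{gather}
The datum $y=(y^0,y^1)$ lies in the energy space $\cH=V\times L^2(0,1)$, where
\[
V=\{u\in H^2(0,1):u(0)=u'(1)=0\},\qquad \|u\|_V=\|u''\|_{L^2}.
\]
The control $g$ vanishes outside the interval
\[
\omega_\e=\xi+\e I,\qquad I=(\theta-\tfrac12,\theta+\tfrac12),
\]
where $\xi\in(0,1)$ and $\theta\in\mathbb R$ are fixed. Let $g_\e$ be the control of least $L^2$ norm for which $\psi(T)=\psi_t(T)=0$, and let $\psi_\e$ be its trajectory. The eigenfunctions of the beam are $\sin(k\pi x/2)$, $k$ odd. The point $\xi$ is called \emph{strategic} if none of them vanishes there.

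The control $g_\e$ is the one given by the Hilbert uniqueness method (HUM) of Lions \cite{Li}. Internal control of beams and plates was treated by Haraux \cite{Ha} and Jaffard \cite{Ja}, and point actuators by Haraux and Jaffard \cite{HJ} and Ammari and Tucsnak \cite{AT}. Small divisors are typical of point actuators; see Ammari and Sini \cite{AS} for recent results on waves. The limit $\e\to0$ was studied for the string by Fabre and Puel \cite{FP}; see also Avdonin and Seidman \cite{AvS}. For the heat equation, Letrouit \cite{Le} showed that a bound on $\e\|g_\e\|^2_{L^2}$ yields a pointwise control as a weak limit.

The closest work is that of Abdelli and Ben Aissa \cite{AB}, who take $\omega_\e=(\xi,\xi+1/n)$. Let $E_k$ be the energy of $y$ in the mode $\sin(k\pi x/2)$, and put
\[
F'=\Big\{y\in\cH:\sum_{k}\frac{E_k}{\sin^2(k\pi\xi/2)}<\infty\Big\},\qquad
G=\Big\{y\in\cH:\sum_{k}\frac{E_k}{k^2\sin^2(k\pi\xi/2)}<\infty\Big\}.
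\]
In such sums $0/0=0$, and $a/0=\infty$ for $a>0$. The space $F'$ consists of the data controllable by a force $v(t)\delta_\xi$ with $v\in L^2(0,T)$. At a strategic point it is the dual of the observation space $F$ of \cite{AB}, written with the energy weights that this duality requires. The main theorem of \cite{AB} states that if $T\ge2$, $\xi$ is strategic and $y\in F'$, then $\psi_\e$ converges weakly* in $L^\infty(0,T;V)$ to a trajectory driven by such a force.

Our aim is to replace this sufficient condition by a necessary and sufficient one. The answer is $G$ rather than $F'$. For every $T>0$ we prove the following.
\begin{enumerate}
\item Suppose that $\xi$ is strategic or that $\theta\ne0$; for the intervals of \cite{AB} this allows every $\xi$. If $y\in G$, then $(\psi_\e,\partial_t\psi_\e)$ converges strongly in $C([0,T];\cH)$, and the limit is driven by a point force in $H^{-1/2}(0,T)$. If $y\notin G$, then $\|\psi_\e\|_{L^2(0,T;V)}\to\infty$, and no point force brings $y$ to rest along a finite energy trajectory (Theorem \ref{main}).
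\item If $\xi$ is not strategic and $\theta=0$, the trajectories converge strongly for every $y\in\cH$. The limit is driven by a force and a couple at $\xi$ (Theorem \ref{couple}).
\item For strategic $\xi$ and regular data we estimate the errors on the controls and on the trajectories. The estimate for the controls is two-sided for generic real regular data, provided that $T\notin\frac4\pi\mathbb N$. In that case the error is of order $\e$ for rational $\xi$, of order $\e\sqrt{\log(1/\e)}$ for badly approximable $\xi$, and decays arbitrarily slowly for suitable irrational $\xi$ (Theorem \ref{rate} and Proposition \ref{arith}).
\end{enumerate}
The inclusion $F'\subset G$ is strict for every irrational $\xi$, and $G=\cH$ for every badly approximable $\xi$. For $y\in G\setminus F'$ the trajectories converge although $\e\|g_\e\|_{L^2}^2\to\infty$, so weak compactness of the controls in $L^2$ is not available. We use instead the growth of the gaps between the frequencies: a force tuned to the mode $k$ moves the neighbouring modes by only $1/k$ times its amplitude.

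The paper is organized as follows. Section 2 describes the eigenfunctions near $\xi$, and Section 3 constructs the internal controls. Section 4 contains the inverse inequality which makes the condition $y\in G$ necessary. Section 5 gives estimates on the controls in weighted norms. We pass to the limit in Section 6 and study the speed of convergence in Section 7. No result of \cite{AB} is used in the proofs.

\section{Estimates on the eigenfunctions near a point}
Functions are complex valued, and scalar products are linear in the first argument. We take $0<\e\le\e_0\le1/2$, with $\e_0$ so small that $\omega_\e\subset(0,1)$. Until Section 7, the positive constants $c,C$ and those implied by $\asymp$ depend only on $T,\xi,\theta$.

Let $J$ be the set of odd integers of both signs. For $k\in J$ put
\[
\mu_k=\frac{\pi|k|}2,\qquad \lambda_k=\frac{\pi^2}{4}k|k|,\qquad e_k(x)=\sqrt2\sin(\mu_kx).
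\]
The $e_k$ with $k>0$ form an orthonormal basis of $L^2(0,1)$, and $\|u\|_V^2=\sum_{k>0}\lambda_k^2|(u,e_k)|^2$. Set
\[
R=\{k\in J:e_k(\xi)=0\}.
\]
The point $\xi$ is strategic when $R$ is empty. Otherwise $\xi=2p/q$ with $q$ odd. In that case $e_k(\xi)$ takes finitely many values, so $|e_k(\xi)|\ge c$ for $k\notin R$. For $k>0$ we have $\mu_{k+2}-\mu_k=\pi$, and the subtraction formula for the sine gives
\begin{equation}\label{neigh}
|\sin\mu_k\xi|+|\sin\mu_{k+2}\xi|\ge\sin\pi\xi,\qquad
|\cos\mu_k\xi|+|\cos\mu_{k+2}\xi|\ge\sin\pi\xi .
\end{equation}

Let $U=L^2(I)$, with variable $s$. We identify numbers with constant functions in $U$, and define
\[
f_k^\e(s)=e_k(\xi+\e s),\qquad \eta_k=\min(1,\e|k|).
\]
The next lemma refines the bound $\|f^\e_k\|_U\ge c|e_k(\xi)|$ used in \cite{FP,AB}.

\begin{lemma}\label{local}
For all $k\in J$,
\[
\|f_k^\e\|_U\asymp|e_k(\xi)|+\eta_k,\qquad
\|f_k^\e-e_k(\xi)\|_U\le C\eta_k,\qquad
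\|f_k^\e-(f_k^\e,1)_U\|_U\ge c\,\eta_k|\cos\mu_k\xi| .
\]
\end{lemma}

\begin{proof}
Write $a=\mu_k\xi$, $b=\mu_k\e$ and $f=f_k^\e=\sqrt2\sin(a+bs)$. If $b\ge8$, then $\eta_k=1$, $|f|\le\sqrt2$, $\|f\|_U^2\ge1-1/b\ge7/8$ and $|(f,1)_U|^2\le8/b^2\le1/8$. The three claims follow.

If $b\le8$, then $b\asymp\eta_k$. The functions $1$, $\sin(bs)/b$ and $(1-\cos bs)/b^2$ depend continuously on $b\in[0,8]$, with values $1,s,s^2/2$ at $b=0$. They are linearly independent in $U$ for each $b$. By compactness, uniformly in $\kappa\in\mathbb R$,
\[
\|f-\kappa\|_U\asymp|\sqrt2\sin a-\kappa|+b|\cos a|+b^2|\sin a| .
\]
It remains to take $\kappa=0$, $\kappa=e_k(\xi)$ and $\kappa=(f,1)_U$.
\end{proof}

We factor $f_k^\e=\rho_k^\e u_k^\e$, with $\rho_k^\e$ real and $\|u_k^\e\|_U=1$. We give $\rho_k^\e$ the sign of $e_k(\xi)$ if $k\notin R$, and that of $e_k'(\xi)$ if $k\in R$. Thus
\begin{equation}\label{rho}
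|\rho_k^\e|\ge c\,(|e_k(\xi)|+\e).
\end{equation}
Put $\sigma=\|s\|_U$. For fixed $k$, as $\e\to0$,
\begin{equation}\label{lim}
\begin{aligned}
\rho_k^\e&\to e_k(\xi),& u_k^\e&\to u_k^0:=1 &&\text{if }k\notin R,\\
\rho_k^\e/\e&\to\sigma e_k'(\xi),\qquad& u_k^\e&\to u_k^0:=s/\sigma\qquad &&\text{if }k\in R.
\end{aligned}
\end{equation}

\section{Internal exact controllability in arbitrary time}
For $E=\mathbb C$ or $E=U$, and $r\in\mathbb R$, let $\ell^2_r(E)$ be the space of sequences $a=(a_k)_{k\in J}$ in $E$ such that
\[
\|a\|_r^2=\sum_{k\in J}|k|^{2r}\|a_k\|_E^2<\infty .
\]
We write $\ell^2_r$ when $E=\mathbb C$. Products of sequences are taken term by term.

The numbers $\lambda_k$ are distinct, and $\lambda_{k+2}-\lambda_k\to\infty$ as $|k|\to\infty$. Under these conditions Haraux's form of Ingham's theorem \cite{Ha,KL} states that, for every $T>0$,
\begin{equation}\label{ingham}
\int_0^T\Big\|\sum_{k\in J}a_ke^{i\lambda_kt}\Big\|_E^2dt\asymp\|a\|_0^2 .
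\end{equation}
The case $E=U$ follows from the scalar one by expansion in an orthonormal basis.

Let $H^{-r/2}(0,T)$ be the space of restrictions of elements of $H^{-r/2}(\mathbb R)$. For scalar sequences we also have
\begin{equation}\label{neg}
\Big\|\sum_{k\in J}a_ke^{i\lambda_kt}\Big\|_{H^{-r/2}(0,T)}\le C\|a\|_{-r},\qquad r=1,2.
\end{equation}
Indeed, take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,T]$. The sum $\sum_k|\widehat\chi(\tau-\lambda_k)|$ is bounded in $\tau$, so the Cauchy--Schwarz inequality gives
\[
\int_{\mathbb R}\Big|\sum_ka_k\widehat\chi(\tau-\lambda_k)\Big|^2\frac{d\tau}{(1+|\tau|)^{r}}
\le C\sum_k|a_k|^2\int_{\mathbb R}\frac{|\widehat\chi(\tau-\lambda_k)|}{(1+|\tau|)^{r}}\,d\tau
\le C\sum_k\frac{|a_k|^2}{|\lambda_k|^{r}} .
\]

To a datum $y$ we associate the numbers
\[
y_k^0=(y^0,e_k),\qquad y_k^1=(y^1,e_k),\qquad z_k=y_k^1+i\lambda_ky_k^0\qquad(k\in J).
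\]
The map $y\mapsto z$ is an isomorphism of $\cH$ onto $\ell^2_0$, and $\|z\|_0^2=2\|y\|_\cH^2$. The spaces $F'$ and $G$ are normed by
\[
\|y\|_{F'}^2=\sum_{k\in J}\frac{|z_k|^2}{e_k(\xi)^2},\qquad
\|y\|_G^2=\sum_{k\in J}|z_k|^2+\sum_{k\in J}\frac{|z_k|^2}{k^2e_k(\xi)^2}.
\]
We write a control supported in $\omega_\e$ in the form
\[
g(\xi+\e s,t)=\e^{-1}h(s,t),\qquad h\in L^2(0,T;U),
\]
so that $\|h\|_{L^2}^2=\e\|g\|_{L^2}^2$. The solution of \eqref{p1}--\eqref{p3} belongs to
\[
X=C([0,T];V)\cap C^1([0,T];L^2(0,1)),
\]
and its coefficients $\psi_k=(\psi,e_k)$ satisfy
\begin{equation}\label{modal}
\psi_k''+\lambda_k^2\psi_k=(h(t),f_k^\e)_U .
\end{equation}
Setting $Z_k=e^{-i\lambda_kt}(\psi_k'+i\lambda_k\psi_k)$, we obtain
\begin{equation}\label{duh}
Z_k(t)=z_k+\int_0^t(h(\tau),f_k^\e)_U\,e^{-i\lambda_k\tau}d\tau,\qquad
\|Z(t)\|_0^2=2\|(\psi(t),\psi_t(t))\|_\cH^2 .
\end{equation}

For $0\le\e\le\e_0$ define $S_\e:\ell^2_0\to L^2(0,T;U)$ and $\Lambda_\e:\ell_0^2\to\ell_0^2$ by
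\[
S_\e d=\sum_{k\in J}d_ku_k^\e e^{i\lambda_kt},\qquad \Lambda_\e=S_\e^*S_\e .
\]
Since the $u_k^\e$ are unit vectors, \eqref{ingham} yields
\begin{equation}\label{coer}
c\|d\|_0^2\le(\Lambda_\e d,d)\le C\|d\|_0^2,\qquad 0\le\e\le\e_0 .
\end{equation}

\begin{proposition}\label{hum}
For every $y\in\cH$, the least-norm null control is given in the rescaled variable by
\[
h_\e=S_\e d^\e,\qquad d^\e=\Lambda_\e^{-1}w^\e,\qquad w_k^\e=-z_k/\rho_k^\e .
\]
Moreover,
\begin{equation}\label{cost}
\e\|g_\e\|_{L^2}^2=\|h_\e\|_{L^2}^2\asymp\sum_{k\in J}\frac{|z_k|^2}{(|e_k(\xi)|+\eta_k)^2}.
\end{equation}
As $\e\to0$, this quantity is bounded if $y\in F'$ and tends to infinity otherwise. If $\xi$ is strategic, then $\e\|h_\e\|_{L^2}\to0$ for every $y\in\cH$.
\end{proposition}

\begin{proof}
By \eqref{rho}, $w^\e\in\ell_0^2$. By \eqref{duh}, $h$ is a null control if and only if $S_\e^*h=w^\e$. The function $S_\e\Lambda_\e^{-1}w^\e$ solves this equation and is orthogonal to $\ker S_\e^*$, so it has least norm. Then \eqref{coer} and Lemma \ref{local} give \eqref{cost}. The next assertion follows by monotone convergence. The last one follows by dominated convergence, because $\e/(|e_k(\xi)|+\eta_k)$ is at most $1$ and tends to $0$ when $e_k(\xi)\ne0$.
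\end{proof}

In the usual notation of HUM, $g_\e=\e^{-1}\mathbf 1_{\omega_\e}\phi_\e$, where
\begin{equation}\label{adj}
\phi_\e(x,t)=\sum_{k\in J}\frac{d_k^\e}{\rho_k^\e}\,e^{i\lambda_kt}e_k(x)
\end{equation}
solves the homogeneous equation. For $\e=1/n$ and $\theta=1/2$ these are the controls of \cite{AB}.

\section{An inverse inequality for the trajectories}
We call $\psi\in X$ a \emph{pointwise trajectory} for $y$, with force $v\in\mathcal D'(0,T)$, if it satisfies \eqref{p3}, if $\psi(T)=\psi_t(T)=0$, and if
\begin{equation}\label{point}
\psi_k''+\lambda_k^2\psi_k=e_k(\xi)\,v\quad\text{in }\mathcal D'(0,T),\qquad k\in J.
\end{equation}
This is the modal form of the equation $\psi_{tt}+\psi_{xxxx}=v(t)\delta_\xi$ with the boundary conditions \eqref{p2}.

\begin{theorem}\label{inv}
Let $y\in\cH$.
\begin{enumerate}
\item Every pointwise trajectory $\psi$ for $y$ satisfies
$\|y\|_G\le C\big(\|y\|_\cH+\|\psi\|_{L^2(0,T;V)}\big)$.
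\item If $\xi$ is strategic, then
$\|y\|_G\le C\big(\|y\|_\cH+\liminf_{\e\to0}\|\psi_\e\|_{L^2(0,T;V)}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We eliminate the force between two modes. For $j,k\in J$ put $\varphi=e_j(\xi)\psi_k-e_k(\xi)\psi_j$. By \eqref{point},
\begin{equation}\label{elim}
\varphi''+\lambda_k^2\varphi=e_k(\xi)(\lambda_j^2-\lambda_k^2)\psi_j .
\end{equation}
In particular $\varphi\in C^2([0,T])$. We multiply by $e^{-i\lambda_kt}$ and integrate by parts, using $\varphi(T)=\varphi'(T)=0$. This gives
\begin{equation}\label{two}
e_j(\xi)z_k=e_k(\xi)\Big(y_j^1+i\lambda_ky_j^0-(\lambda_j^2-\lambda_k^2)\int_0^T\psi_j(t)e^{-i\lambda_kt}dt\Big).
\end{equation}
By \eqref{neigh}, for each $k$ we can choose $j\in\{|k|,|k|+2\}$ with $|e_j(\xi)|\ge c$. Then $|\lambda_k|\le\lambda_j$ and $0\le\lambda_j^2-\lambda_k^2\le C|k|\lambda_j$. Hence
\[
|z_k|\le C|k|\,|e_k(\xi)|\big(|y_j^1|+\lambda_j|y_j^0|+\lambda_j\|\psi_j\|_{L^2(0,T)}\big).
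\]
In particular $z_k=0$ for $k\in R$. Each $j$ is chosen at most four times. Dividing by $|k|\,|e_k(\xi)|$ for $k\notin R$ and summing the squares proves the inequality.

2. We may assume that the lower limit is finite. Along a sequence which realizes it, we may assume that $\psi_\e$ converges weakly in $L^2(0,T;V)$ to some $\psi$. By \eqref{modal}, the function $\psi_\e$ satisfies \eqref{elim} with the additional term
\[
\big(h_\e(t),\,e_j(\xi)f_k^\e-e_k(\xi)f_j^\e\big)_U
\]
on the right. For fixed $j,k$, its norm in $L^2(0,T)$ is $O(\e\|h_\e\|_{L^2})$ by Lemma \ref{local}. This tends to $0$ by Proposition \ref{hum}. Therefore the weak limit $\psi$ satisfies \eqref{two} for all $j,k$. The end of the first part used only these identities, and we conclude by weak lower semicontinuity of the norm.
\end{proof}

\section{Weighted estimates on the controls}
For $0\le t\le T$ and a sequence $a$ with values in $E$, put
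\[
(K_ta)_j=\sum_{k\ne j}a_k\int_0^te^{i(\lambda_k-\lambda_j)\tau}d\tau
=\sum_{k\ne j}\frac{e^{i(\lambda_k-\lambda_j)t}-1}{i(\lambda_k-\lambda_j)}\,a_k .
\]
Estimating such off-diagonal terms by Hilbert's inequality is a classical idea; see Montgomery and Vaughan \cite{MV}. Here it gains a full power of $|k|$.

\begin{lemma}\label{hilb}
For $r\in\{-1,0\}$, the map $a\mapsto(t\mapsto K_ta)$ is bounded from $\ell^2_r(E)$ to $C([0,T];\ell^2_{r+1}(E))$.
\end{lemma}

\begin{proof}
Let $M_{jk}=|k|/(k|k|-j|j|)$ for $j\ne k$, and $M_{jj}=0$. If $j\neq k$ have the same sign, then
\[
M_{jk}=\frac{\operatorname{sgn}k}2\Big(\frac1{|k|-|j|}+\frac1{|k|+|j|}\Big).
\]
If they have opposite signs, then $|M_{jk}|=|k|/(k^2+j^2)\le2/(|k|+|j|)$. In both cases
\begin{equation}\label{Mjk}
|M_{jk}|\le2/|k-j| .
\end{equation}
Hilbert's inequalities \cite{HLP} state that the matrices $(1/(p-q))_{p\ne q}$ and $(1/(p+q))$, with $p,q\ge1$, are bounded on $\ell^2$. So each of the four blocks of $M$ is bounded. Hence $M$ and its transpose are bounded on $\ell^2_0$, and also on $\ell^2_0(E)$ by expansion in an orthonormal basis.

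It follows that the matrix $(1/(\lambda_k-\lambda_j))_{j\ne k}$ is bounded from $\ell^2_{-1}(E)$ to $\ell^2_0(E)$, and from $\ell^2_0(E)$ to $\ell^2_1(E)$. Multiplication by $(e^{\pm i\lambda_kt})_k$ is an isometry of each of these spaces. Thus $\|K_ta\|_{r+1}\le C\|a\|_r$, uniformly in $t$.

If $a$ is finitely supported, then $(K_ta)_j$ is continuous in $t$ and is $O(j^{-2})$ uniformly in $t$. So $t\mapsto K_ta$ is continuous in $\ell^2_1(E)$. Continuity for general $a$ follows by density.
\end{proof}

We shall often use the following form of dominated convergence.
\begin{quote}
{\bf (D)} Let $B_k^\e:E\to E'$ be linear maps, with $E,E'\in\{\mathbb C,U\}$. Assume that they are bounded uniformly in $k$ and $\e$, and that $B_k^\e\to B_k^0$ in norm for each $k$. If $a^\e\to a$ in $C([0,T];\ell^2_r(E))$, then $(B_k^\e a_k^\e)_k\to(B_k^0a_k)_k$ in $C([0,T];\ell_r^2(E'))$.
\end{quote}
It holds because the compact set $\{a(t):0\le t\le T\}$ has uniformly small tails. It applies in particular to sequences independent of $t$. If we only have $\|B_k^\e\|\le C|k|$, then (D) applied to $B_k^\e/|k|$ gives convergence with $r-1$ in place of $r$.

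By the definition of $\Lambda_\e$,
\begin{equation}\label{N}
\Lambda_\e d=Td+N_\e d,\qquad (N_\e d)_j=\big((K_T(du^\e))_j,u_j^\e\big)_U .
\end{equation}
Lemma \ref{hilb} gives $\|N_\e d\|_{r+1}\le C\|d\|_r$ for $r\in\{-1,0\}$. In particular, \eqref{N} defines $\Lambda_\e$ on $\ell^2_{-1}$.

\begin{proposition}\label{gram}
Let $r\in\{-1,0,1\}$ and $0\le\e\le\e_0$. Then $\Lambda_\e$ is an isomorphism of $\ell^2_r$, and its inverse is bounded uniformly in $\e$. If $a^\e\to a$ in $\ell^2_r$ as $\e\to0$, then $\Lambda_\e^{-1}a^\e\to\Lambda_0^{-1}a$ in $\ell^2_r$. For $r=0$, the same holds for the submatrix of $\Lambda_\e$ with indices in $R\times R$.
\end{proposition}

\begin{proof}
For $r=0$, the invertibility and the bound follow from \eqref{coer}. This applies to the submatrix as well. If $a\in\ell^2_1$, then $d=\Lambda_\e^{-1}a\in\ell_0^2$ satisfies $Td=a-N_\e d$, so $\|d\|_1\le C\|a\|_1$. If $a\in\ell^2_{-1}$, then $N_\e a\in\ell^2_0$, and
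\[
d=T^{-1}\big(a-\Lambda_\e^{-1}N_\e a\big)
\]
satisfies $\Lambda_\e d=a$ and $\|d\|_{-1}\le C\|a\|_{-1}$. This solution is unique in $\ell^2_{-1}$. Indeed, $\Lambda_\e d=0$ implies $d=-T^{-1}N_\e d\in\ell^2_0$, and then $d=0$.

Now let $d=\Lambda_0^{-1}a$. By \eqref{lim}, (D) and Lemma \ref{hilb}, $N_\e d\to N_0d$ in $\ell^2_r$. Hence
\[
\Lambda_\e^{-1}a^\e-d=\Lambda_\e^{-1}\big(a^\e-a+N_0d-N_\e d\big)\to0\quad\text{in }\ell^2_r .
\]
The proof for the submatrix is the same.
\end{proof}

Finally we express the trajectory in terms of $K_t$. Inserting $h_\e=S_\e d^\e$ in \eqref{duh} gives
\[
Z_j^\e(t)=z_j+t\rho_j^\e d_j^\e+\big((K_t(d^\e u^\e))_j,f_j^\e\big)_U .
\]
This vanishes at $t=T$, which allows us to eliminate the diagonal term. With $L_t=K_t-\frac tTK_T$, we get
\begin{equation}\label{traj}
Z_j^\e(t)=\Big(1-\frac tT\Big)z_j+\big((L_t(d^\e u^\e))_j,f_j^\e\big)_U .
\end{equation}
Lemma \ref{hilb} and Proposition \ref{gram} now imply
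\begin{equation}\label{bound}
\|\psi_\e\|_X\le C\big(\|z\|_0+\|w^\e\|_{-1}\big).
\end{equation}

\section{The limit of the control problems as $\e\to0$}
We can now state the main result.

\begin{theorem}\label{main}
Let $T>0$ and $\xi\in(0,1)$. Assume that $\xi$ is strategic or that $\theta\ne0$. For $y\in\cH$, the following are equivalent:
\begin{enumerate}
\item[(a)] $y\in G$;
\item[(b)] $\psi_\e$ converges strongly in $C([0,T];V)\cap C^1([0,T];L^2(0,1))$ as $\e\to0$;
\item[(c)] $\liminf_{\e\to0}\|\psi_\e\|_{L^2(0,T;V)}<\infty$;
\item[(d)] there is a pointwise trajectory for $y$.
\end{enumerate}
When they hold, the limit $\psi$ is a pointwise trajectory for $y$, and
\[
\sup_{0<\e\le\e_0}\|\psi_\e\|_X\asymp\|\psi\|_X\asymp\|y\|_G .
\]
Its force $v$ is the strong limit of $\int_{\omega_\e}g_\e(x,\cdot)\,dx$ in $H^{-1/2}(0,T)$. One has $v\in L^2(0,T)$ if and only if $y\in F'$. If $\xi$ is strategic and $y\in F'$, then $v$ is the pointwise null control of least $L^2$ norm, and $h_\e\to v$ strongly in $L^2(I\times(0,T))$.
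\end{theorem}

The passage to the limit is contained in the following lemma.

\begin{lemma}\label{pass}
Let $\kappa_\e\to\kappa$ be real numbers such that $\kappa_\e w^\e\to w$ in $\ell^2_{-1}$, and let $d=\Lambda_0^{-1}w$. Then $\kappa_\e\psi_\e$ converges in $X$ to a pointwise trajectory for $\kappa y$, with force
\begin{equation}\label{v}
v=\sum_{k\in J}d_k\,(u_k^0,1)_U\,e^{i\lambda_kt}.
\end{equation}
Moreover, $\kappa_\e\int_{\omega_\e}g_\e\,dx\to v$ in $H^{-1/2}(0,T)$.
\end{lemma}

\begin{proof}
By Proposition \ref{gram} and (D), $\kappa_\e d^\e u^\e\to du^0$ in $\ell^2_{-1}(U)$. By Lemma \ref{hilb}, $L_t(\kappa_\e d^\e u^\e)$ converges in $C([0,T];\ell^2_0(U))$. We have $\|f_j^\e\|_U\le\sqrt2$ and $f_j^\e\to e_j(\xi)$ in $U$. So \eqref{traj} and (D) show that $\kappa_\e Z^\e$ converges in $C([0,T];\ell^2_0)$. Thus $\kappa_\e\psi_\e$ converges in $X$. The limit has initial datum $\kappa y$ and is at rest at time $T$.

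For fixed $j$, (D) and \eqref{neg} give
\[
\kappa_\e(h_\e,f_j^\e)_U=\sum_k\kappa_\e d_k^\e\,(u_k^\e,f_j^\e)_U\,e^{i\lambda_kt}\longrightarrow e_j(\xi)\,v\quad\text{in }H^{-1/2}(0,T).
\]
Hence \eqref{modal} becomes \eqref{point} in the limit. Replacing $f_j^\e$ by $1$ proves the last assertion, since $\int_{\omega_\e}g_\e\,dx=(h_\e,1)_U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (a). Put $w_k=-z_k/e_k(\xi)$ for $k\notin R$, and $w_k=0$ for $k\in R$. Then $w\in\ell^2_{-1}$, and $z_k=0$ on $R$. By \eqref{rho} and \eqref{lim},
\begin{equation}\label{dom}
|w_k^\e|\le C|w_k|,\qquad w_k^\e\to w_k .
\end{equation}
Therefore $w^\e\to w$ in $\ell^2_{-1}$. Lemma \ref{pass} with $\kappa_\e=1$ gives (b), (d) and the convergence of the forces. By \eqref{bound} and Theorem \ref{inv},
\[
\|\psi\|_X\le\sup_\e\|\psi_\e\|_X\le C\|y\|_G,\qquad \|y\|_G\le C\|\psi\|_X .
\]

Clearly (b) implies (c), and (d) implies (a) by the first part of Theorem \ref{inv}. To prove that (c) implies (a), we distinguish two cases.

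\smallskip\noindent{\bf Case 1.} If $\xi$ is strategic, this is the second part of Theorem \ref{inv}.

\smallskip\noindent{\bf Case 2.} Suppose that $R\ne\emptyset$, $\theta\ne0$ and $y\notin G$. Since $|e_k(\xi)|\ge c$ outside $R$, we have $z_k\ne0$ for some $k\in R$. By \eqref{rho}, \eqref{lim} and dominated convergence,
\begin{equation}\label{res}
\e w^\e\to w^*\ \text{ in }\ell^2_0,\qquad
w_k^*=-\frac{z_k}{\sigma e_k'(\xi)}\ \ (k\in R),\qquad w_k^*=0\ \ (k\notin R).
\end{equation}
Thus $d^*=\Lambda_0^{-1}w^*$ is a nonzero element of $\ell^2_0$. By Lemma \ref{pass}, $\e\psi_\e$ converges in $X$ to a pointwise trajectory $\psi^*$ for the zero datum. Its force $v^*$ is given by \eqref{v} with $d^*$ in place of $d$. The numbers $(u_k^0,1)_U$ equal $1$ or $\theta/\sigma$, so none of them vanishes. By \eqref{ingham}, $v^*\ne0$. Since $e_1(\xi)\ne0$, \eqref{point} shows that $\psi^*\ne0$. Hence $\e\|\psi_\e\|_{L^2(0,T;V)}$ has a positive limit, and (c) fails.

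\smallskip
It remains to prove the assertions about $F'$. If $v\in L^2(0,T)$, integration of \eqref{point} against $e^{-i\lambda_kt}$ gives
\begin{equation}\label{mom}
e_k(\xi)\int_0^Tv(t)e^{-i\lambda_kt}dt=-z_k,\qquad k\in J .
\end{equation}
These integrals are square summable, by the upper bound in \eqref{ingham} and duality. So $y\in F'$. Conversely, if $y\in F'$, then \eqref{dom} gives $w^\e\to w$ in $\ell^2_0$. By Proposition \ref{gram} and (D), $d^\e u^\e\to du^0$ in $\ell^2_0(U)$. Thus $v\in L^2(0,T)$ and $h_\e\to S_0d$ in $L^2$. If $\xi$ is strategic, then $S_0d=v$. Finally, $v$ lies in the closed span of the functions $e^{i\lambda_kt}$, so it is the least-norm solution of \eqref{mom}.
\end{proof}

\begin{remark}
The theorem of \cite{AB} also asserts that $\phi_\e(\xi,\cdot)+\theta\e\,\partial_x\phi_\e(\xi,\cdot)$ tends to $v$ weakly* in $H^{-1}(0,T)$, with $\theta=1/2$. This convergence is strong for every strategic $\xi$ and every $y\in G$. Indeed, by \eqref{adj} the coefficients of this series are $d_k^\e(e_k(\xi)+\theta\e e_k'(\xi))/\rho_k^\e$. The factor multiplying $d_k^\e$ is bounded by $C|k|$ and tends to $1$. So the coefficients tend to $d$ in $\ell^2_{-2}$, and \eqref{neg} applies.
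\end{remark}

To compare $G$ with $F'$, put
\[
\Delta_q=\min_{p\in\mathbb Z}\Big|\frac\xi2-\frac pq\Big|\qquad(q\ge1\text{ odd}),\qquad\text{so that}\quad |e_q(\xi)|\asymp q\Delta_q .
\]
We use some classical facts on continued fractions \cite{Kh}. If $\xi$ is irrational, the convergents $p_n/q_n$ of $\xi/2$ satisfy $|\xi/2-p_n/q_n|<q_n^{-2}$. Two consecutive denominators are coprime, so one of them is odd. Hence
\begin{equation}\label{dir}
\Delta_q<q^{-2}\quad\text{for infinitely many odd }q .
\end{equation}
The number $\xi$ is \emph{badly approximable} if $|\xi-p/q|\ge cq^{-2}$ for all fractions $p/q$; quadratic irrationals are examples. In that case $\xi/2$ is badly approximable too, so $\Delta_q\ge cq^{-2}$ and the ratios $q_{n+1}/q_n$ are bounded. For almost every $\xi$, one has $\inf_q q^{2+r}\Delta_q>0$ for all $r>0$.

For $r\ge0$, let $\cH^r$ be the space of data with $z\in\ell^2_r$. These data have $r$ more derivatives than those of $\cH$, in the scale associated with the beam.

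\begin{corollary}\label{cor}
Let $T>0$, $r\ge0$, and let $\xi$ be irrational. Then $\psi_\e$ converges in $X$ for every $y\in\cH^r$ if and only if $\inf_qq^{2+r}\Delta_q>0$. In particular, it converges
\begin{enumerate}
\item for every finite energy datum, if $\xi$ is badly approximable;
\item for every $y\in\bigcup_{r>0}\cH^r$, for almost every $\xi$.
\end{enumerate}
On the other hand, for every irrational $\xi$ we have $F'\ne G$, and $\cH^r\not\subset F'$ for all $r<1$.
\end{corollary}

\begin{proof}
By the closed graph theorem, an inclusion between weighted $\ell^2$ spaces is equivalent to the corresponding inequality between the weights. So $\cH^r\subset G$ means that $\inf_qq^{1+r}|e_q(\xi)|>0$, and Theorem \ref{main} gives the criterion. In the same way, $\cH^r\subset F'$ means that $\inf_qq^{r}|e_q(\xi)|>0$, which contradicts \eqref{dir} if $r<1$. Finally, $G\subset F'$ would imply $1\le C(e_q(\xi)^2+q^{-2})$, which also contradicts \eqref{dir}.
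\end{proof}

In particular, the identification $F=L^2(0,1)\times V'$ made in a remark in \cite[Section 4]{AB} holds only at the rational strategic points.

One configuration is excluded from Theorem \ref{main}, and its behaviour is different.

\begin{theorem}\label{couple}
Let $T>0$ and $\theta=0$, and suppose that $\xi$ is not strategic. For every $y\in\cH$, $\psi_\e$ converges strongly in $X$ to a solution of
\[
\psi_{tt}+\psi_{xxxx}=v(t)\delta_\xi-m(t)\delta'_\xi,\qquad \psi(T)=\psi_t(T)=0,
\]
with \eqref{p2} and \eqref{p3}, where $v,m\in L^2(0,T)$. The controls are determined by the equations
\begin{equation}\label{mom2}
\int_0^T\big(e_j(\xi)v(t)+e_j'(\xi)m(t)\big)e^{-i\lambda_jt}dt=-z_j,\qquad j\in J,
\end{equation}
as follows. The couple $m$ is the least-norm solution of the equations with $j\in R$. Given $m$, the force $v$ is the least-norm solution of the remaining ones. One has $m=0$ if and only if $y\in G$.
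\end{theorem}

\begin{proof}
Here $I=(-\frac12,\frac12)$, and $u_k^\e$ is an odd function of $s$ for $k\in R$. Write $d^\e=b^\e+\tilde d^\e$, where $b^\e$ is supported in $R$ and $(\Lambda_\e b^\e)_j=w_j^\e$ for $j\in R$. The limit \eqref{res} holds for every $y\in\cH$ and every $\theta$. By Proposition \ref{gram}, $\e b^\e\to b$ in $\ell^2_0$, where $b$ is supported in $R$ and $(\Lambda_0b)_j=w_j^*$ on $R$. Put
\[
m=\sigma\sum_{k\in R}b_ke^{i\lambda_kt}.
\]
Then $m$ solves the equations \eqref{mom2} with $j\in R$. It lies in the closed span of the corresponding exponentials, so it has least norm. It vanishes exactly when $z_j=0$ on $R$, that is, when $y\in G$.

The odd part of $f_j^\e$ is $\e n_j^\e$, where
\[
n_j^\e(s)=e_j'(\xi)\,\frac{\sin(\mu_j\e s)}{\mu_j\e},\qquad \|n_j^\e\|_U\le C|j|,\qquad n_j^\e\to e_j'(\xi)s .
\]
The functions $b_k^\e u_k^\e$ are odd, so
\[
Y_j^\e(t):=\big((K_t(b^\e u^\e))_j,f_j^\e\big)_U=\big((K_t(\e b^\e u^\e))_j,n_j^\e\big)_U .
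\]
By Lemma \ref{hilb}, $K_t(\e b^\e u^\e)$ converges in $C([0,T];\ell^2_1(U))$. By (D), $Y^\e$ converges in $C([0,T];\ell^2_0)$, with limit $Y_j(t)=\sigma e_j'(\xi)(K_tb)_j$.

The remainder satisfies $\Lambda_\e\tilde d^\e=\tilde w^\e$, where
\[
\tilde w_j^\e=0\quad(j\in R),\qquad \tilde w_j^\e=-\frac{z_j+Y_j^\e(T)}{\rho_j^\e}\quad(j\notin R).
\]
Since $|\rho_j^\e|\ge c$ outside $R$, the sequence $\tilde w^\e$ converges in $\ell^2_0$. Its limit $\tilde w$ vanishes on $R$ and satisfies
\[
e_j(\xi)\tilde w_j=-z_j-e_j'(\xi)\int_0^Tm(t)e^{-i\lambda_jt}dt\qquad(j\notin R).
\]
By Proposition \ref{gram}, $\tilde d^\e\to\tilde d=\Lambda_0^{-1}\tilde w$ in $\ell^2_0$. Because $(s,1)_U=0$, the matrix $\Lambda_0$ does not couple $R$ with its complement. So $\tilde d$ vanishes on $R$, and $v=\sum_{k\notin R}\tilde d_ke^{i\lambda_kt}$ is the least-norm solution of the equations \eqref{mom2} with $j\notin R$.

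Formula \eqref{traj} now reads
\[
Z_j^\e(t)=\Big(1-\frac tT\Big)z_j+Y_j^\e(t)-\frac tTY_j^\e(T)+\big((L_t(\tilde d^\e u^\e))_j,f_j^\e\big)_U .
\]
Each term converges in $C([0,T];\ell^2_0)$, so $\psi_\e$ converges in $X$. Finally, for fixed $j$,
\[
(h_\e,f_j^\e)_U=\big(S_\e(\e b^\e),n_j^\e\big)_U+\big(S_\e\tilde d^\e,f_j^\e\big)_U\longrightarrow e_j'(\xi)m+e_j(\xi)v\quad\text{in }L^2(0,T).
\]
Passing to the limit in \eqref{modal} gives the stated equation in modal form.
\end{proof}

\section{Speed of convergence}
In this section $\xi$ is strategic, and the constants may also depend on $y$. As before, we write
\[
w_k=-z_k/e_k(\xi),\qquad d=\Lambda_0^{-1}w,\qquad v=\sum_{k\in J}d_ke^{i\lambda_kt}.
\]
We say that $y$ is \emph{regular} if $w\in\ell^2_2$, and we give the space of regular data the norm $\|w\|_2$. Finite combinations of eigenfunctions form a dense subspace of it. For $\alpha=2,3$ put
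\[
\Theta_\alpha(\e)=\Big(\sum_{q\ge1,\ q\text{ odd}}q^{-2\alpha}\min(1,\e/\Delta_q)^2\Big)^{1/2}.
\]
The term $q=1$ shows that $\Theta_\alpha(\e)\ge\e$.

It is known that HUM controls without a smooth cutoff in time need not inherit the regularity of the data; see Ervedoza and Zuazua \cite{EZ}. Here this effect excites the modes which nearly vanish at $\xi$, and it determines the rate.

\begin{theorem}\label{rate}
Let $T>0$, let $\xi$ be strategic, and let $y$ be regular. Then $v\in C([0,T])$, and
\[
\|h_\e-v\|_{L^2(I\times(0,T))}\le C\,\Theta_2(\e),\qquad \|\psi_\e-\psi\|_X\le C\,\Theta_3(\e).
\]
If $|v(0)|\ne|v(T)|$, then
\[
\|h_\e-v\|_{L^2(I\times(0,T))}\asymp\Theta_2(\e).
\]
If $T\notin\frac4\pi\mathbb N$, the condition $|v(0)|\ne|v(T)|$ holds for all real regular data outside two closed hyperplanes. In particular, it then holds for some finite combinations of eigenfunctions.
\end{theorem}

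\begin{proof}
{\bf Step 1. The coefficients of $v$.} By Proposition \ref{gram}, $d\in\ell^2_1\subset\ell^1$, so $v$ is continuous. We have $Td=w-K_Td$. Use the identity $\lambda_j/(\lambda_k-\lambda_j)=-1+\lambda_k/(\lambda_k-\lambda_j)$ in the definition of $K_T$. Together with \eqref{Mjk}, it gives
\[
\Big|\lambda_j(K_Td)_j-i\big(e^{-i\lambda_jT}v(T)-v(0)\big)\Big|\le4\sum_{k\ne j}\frac{|kd_k|}{|k-j|}.
\]
The right side is a convolution of two square summable sequences, so it tends to $0$ as $|j|\to\infty$. Also $\lambda_jw_j\to0$. Therefore
\begin{equation}\label{asym}
T\lambda_jd_j=i\big(v(0)-e^{-i\lambda_jT}v(T)\big)+o(1),\qquad |w_j|+|d_j|+|(K_Td)_j|\le Cj^{-2}.
\end{equation}

{\bf Step 2. Upper bounds.} Let $\beta_k=\eta_k/(|e_k(\xi)|+\eta_k)$. Since $|e_q(\xi)|\asymp q\Delta_q\le1/2$, we have $\beta_k\asymp\min(1,\e/\Delta_{|k|})$. The numbers $\rho_k^\e$ and $e_k(\xi)$ have the same sign, so $|\rho_k^\e-e_k(\xi)|\le\|f_k^\e-e_k(\xi)\|_U$. Lemma \ref{local} then gives
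\[
\|u_k^\e-1\|_U\le C\beta_k,\qquad |w_k^\e-w_k|\le C\beta_k|w_k| .
\]
By \eqref{N},
\[
(\Lambda_\e(d^\e-d))_j=w_j^\e-w_j+(K_Td)_j\big(1-(1,u_j^\e)_U\big)-\big((K_T(du^\e-d))_j,u_j^\e\big)_U .
\]
Let $r\in\{-1,0\}$. By \eqref{asym}, $\|du^\e-d\|_r\le C\Theta_{2-r}$. By \eqref{asym} and Lemma \ref{hilb}, the sequence displayed above also has norm at most $C\Theta_{2-r}$ in $\ell^2_r$. Proposition \ref{gram} yields
\[
\|d^\e u^\e-d\|_r\le\|d^\e-d\|_r+\|du^\e-d\|_r\le C\,\Theta_{2-r}(\e).
\]
For $r=0$ this is the bound on $h_\e-v$, by \eqref{ingham}. Next, let $Z$ be the limit of $Z^\e$. By \eqref{traj},
\[
Z_j^\e(t)-Z_j(t)=\big((L_t(d^\e u^\e-d))_j,f_j^\e\big)_U+(L_td)_j\,\big(1,f_j^\e-e_j(\xi)\big)_U .
\]
Lemmas \ref{local} and \ref{hilb} give $\|Z^\e(t)-Z(t)\|_0\le C\Theta_3(\e)+C\e\|L_td\|_1\le C\Theta_3(\e)$.

{\bf Step 3. Lower bound.} The squared distance in $U$ from $1$ to the line $\mathbb Cu_k^\e$ is
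\[
1-(u_k^\e,1)_U^2=\frac{\|f_k^\e-(f_k^\e,1)_U\|_U^2}{\|f_k^\e\|_U^2}\ge c\,\beta_k^2\cos^2\mu_k\xi .
\]
Hence, by \eqref{ingham},
\[
\|h_\e-v\|_{L^2}^2\ge c\sum_{k\in J}\|d_k^\e u_k^\e-d_k\|_U^2\ge c\sum_{k\in J}|d_k|^2\beta_k^2\cos^2\mu_k\xi .
\]
If $|v(0)|\ne|v(T)|$, then \eqref{asym} gives $k_0>0$ such that $|d_k|\ge ck^{-2}$ for $k\ge k_0$. Let $A$ be the set of odd $k\ge k_0$ with $|\cos\mu_k\xi|\ge\frac12\sin\pi\xi$. It is nonempty by \eqref{neigh}. So
\[
\|h_\e-v\|_{L^2}^2\ge c\sum_{k\in A}k^{-4}\beta_k^2,\qquad \sum_{k\in A}k^{-4}\beta_k^2\ge c\,\e^2 .
\]
For positive odd $k\notin A$ we have $|e_k(\xi)|\ge c$, and thus $\beta_k\le C\e k$. These indices contribute at most $C\e^2$ to $\Theta_2^2$. It follows that $\Theta_2(\e)\le C\|h_\e-v\|_{L^2}$.

{\bf Step 4. Genericity.} By Proposition \ref{gram}, the linear forms
\[
w\mapsto v(0)\pm v(T)=\sum_kd_k(1\pm e^{i\lambda_kT})
\]
are continuous on $\ell^2_1$, and $d$ ranges over all of $\ell^2_1$. If $T\notin\frac4\pi\mathbb N$, then $e^{i\lambda_1T}\ne\pm1$, so neither form is zero. By density, neither vanishes identically on $\ell^2_2$. By complex linearity, neither vanishes on all real regular data. For real data $v$ is real, by uniqueness of the least-norm control. Hence $|v(0)|=|v(T)|$ holds only on the kernels of these two forms. The complement of these kernels is a nonempty open set, so it contains finite combinations of eigenfunctions.
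\end{proof}

It remains to evaluate $\Theta_2$ and $\Theta_3$. For irrational $\xi$, define
\[
\nu=\limsup_{q\to\infty,\ q\text{ odd}}\frac{\log(1/\Delta_q)}{\log q}.
\]
By \eqref{dir}, $2\le\nu\le\infty$. For almost every $\xi$, $\nu=2$.

\begin{proposition}\label{arith}\leavevmode
\begin{enumerate}
\item If $\xi$ is rational and strategic, then $\Theta_2(\e)\asymp\Theta_3(\e)\asymp\e$.
\item If $\xi$ is irrational, then $\displaystyle\liminf_{\e\to0}\frac{\log\Theta_2(\e)}{\log\e}=\frac2\nu$. If $\nu<3$, then $\Theta_3(\e)\asymp\e$.
\item If $\xi$ is badly approximable, then $\Theta_2(\e)\asymp\e\sqrt{\log(1/\e)}$.
\item For every positive function $\zeta$ with $\zeta(\e)\to0$ as $\e\to0$, there is an irrational $\xi$ such that $\limsup_{\e\to0}\Theta_2(\e)/\zeta(\e)=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Here $\Delta_q\ge c/q$, so $\e^2\le\Theta_3^2\le\Theta_2^2\le C\e^2\sum q^{-2}$.

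2. Suppose that $\Delta_q\ge cq^{-\gamma}$ for all odd $q$, with $\gamma\ge2$. This holds for every $\gamma>\nu$, with $c$ depending on $\gamma$. The terms with $q>1/\e$ contribute $O(\e^3)$ to $\Theta_\alpha^2$. For $q\le1/\e$, write a fraction realizing $\Delta_q$ in lowest terms as $p'/q'$. Then $q=lq'$ with $l$ and $q'$ odd. Summing over $l$, we get
\[
\Theta_\alpha^2\le C\e^3+C\sum_{p'/q'}(q')^{-2\alpha}\min\Big(1,\frac{\e}{|\xi/2-p'/q'|}\Big)^2,
\]
where the sum runs over the reduced fractions with odd denominator $q'\le1/\e$.

The fractions with $Q\le q'<2Q$ are more than $1/(4Q^2)$ apart. So at most one of them is within $1/(8Q^2)$ of $\xi/2$, and its distance to $\xi/2$ is at least $cQ^{-\gamma}$. The others satisfy $\sum|\xi/2-p'/q'|^{-2}\le CQ^4$. Thus
\begin{equation}\label{dyad}
\Theta_\alpha^2\le C\e^3+C\sum_{Q=2^n\le1/\e,\ n\ge0}Q^{-2\alpha}\big(\min(1,\e Q^\gamma)^2+\e^2Q^4\big).
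\end{equation}
For $\alpha=3$ and $\gamma<3$ this is $O(\e^2)$. For $\alpha=2$, the inequality $\min(1,x)^2\le x^{4/\gamma}$ gives
\begin{equation}\label{up}
\Theta_2^2\le C\e^{4/\gamma}\log(1/\e).
\end{equation}
So the lower limit is at least $2/\nu$. This is also true for $\nu=\infty$, since $\Theta_2$ is bounded. Conversely, if $0<\gamma<\nu$, then $\Delta_q\le q^{-\gamma}$ for infinitely many odd $q$. For these $q$ and $\e=q^{-\gamma}$, we have $\Theta_2(\e)\ge q^{-2}=\e^{2/\gamma}$. This gives the reverse inequality.

3. The upper bound is \eqref{up} with $\gamma=2$. Each odd denominator $q_n\le\e^{-1/2}$ of a convergent of $\xi/2$ contributes at least $q_n^{-4}(\e q_n^2)^2=\e^2$ to $\Theta_2^2$. Since $q_{n+1}/q_n$ is bounded, there are at least $c\log(1/\e)$ such denominators.

4. Choose positive numbers $\e_q\to0$ with $\zeta(\e_q)\le q^{-3}$. The set of $\xi$ such that $\Delta_q<\e_q$ for infinitely many odd $q$ is a countable intersection of dense open subsets of $(0,1)$. By Baire's theorem it contains an irrational number. For this number and those $q$, we have $\Theta_2(\e_q)\ge q^{-2}\ge q\,\zeta(\e_q)$.
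\end{proof}

\begin{remark}
The restriction on $T$ in the last part of Theorem \ref{rate} cannot be removed. If $T\in\frac4\pi\mathbb N$, then $K_T=0$ and $d^\e=w^\e/T$. For a finite combination of eigenfunctions this gives $\|h_\e-v\|_{L^2}=O(\e)$ at every strategic point. For the trajectories, Theorem \ref{rate} gives only an upper bound. For regular data this bound is $O(\e)$ for every $T>0$ and almost every $\xi$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AB} M. Abdelli and A. Ben Aissa, \emph{Pointwise controllability as limit of internal controllability for the beam equation}, arXiv:1406.5681 (2014).
\bibitem{AS} K. Ammari and M. Sini, \emph{Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors}, arXiv:2611.33568 (2026).
\bibitem{AT} K. Ammari and M. Tucsnak, \emph{Stabilization of Bernoulli--Euler beams by means of a pointwise feedback force}, SIAM J. Control Optim. 39 (2000), 1160--1181.
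\bibitem{AvS} S. A. Avdonin and T. I. Seidman, \emph{Pointwise and internal controllability for the wave equation}, Appl. Math. Optim. 46 (2002), 107--124.
\bibitem{EZ} S. Ervedoza and E. Zuazua, \emph{A systematic method for building smooth controls for smooth data}, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1375--1401.
\bibitem{FP} C. Fabre and J.-P. Puel, \emph{Pointwise controllability as limit of internal controllability for the wave equation in one space dimension}, Portugal. Math. 51 (1994), 335--350.
\bibitem{Ha} A. Haraux, \emph{S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire}, J. Math. Pures Appl. 68 (1989), 457--465.
\bibitem{HJ} A. Haraux and S. Jaffard, \emph{Pointwise and spectral control of plate vibrations}, Rev. Mat. Iberoamericana 7 (1991), 1--24.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
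\bibitem{Ja} S. Jaffard, \emph{Contr\^ole interne exact des vibrations d'une plaque rectangulaire}, Portugal. Math. 47 (1990), 423--429.
\bibitem{Kh} A. Ya. Khinchin, \emph{Continued Fractions}, University of Chicago Press, 1964.
\bibitem{KL} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, New York, 2005.
\bibitem{Le} C. Letrouit, \emph{From internal to pointwise control for the 1D heat equation and minimal control time}, arXiv:2002.02398.
\bibitem{Li} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1, Masson, Paris, 1988.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan, \emph{Hilbert's inequality}, J. London Math. Soc. (2) 8 (1974), 73--82.
\end{thebibliography}

\end{document}
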